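# Shortest-Path Trees for Multidimensional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every edge has a single cost, one tree contains a shortest path from the source to every node. We ask how much of this survives when every edge has $d$ non-negative costs and a path is measured by a norm of its total cost vector. For the $p$-norm, we prove that every $n$-node graph has a tree whose paths are all within a factor $O(\log^{1-1/p} n)$ of optimal. Some directed acyclic graphs force a factor $\Omega\big((\log n/\log\log n)^{(p-1)/(2p-1)}\big)$. We also consider destinations that share a bound on the norm and a scalar budget, which the tree may exceed by a factor $1+\delta$. For every monotone norm and every $\delta\in[1/\log n,1]$, we determine the worst-case loss in the norm over directed graphs up to a factor $O(\log\log n)$. For the $p$-norm with $d\ge\log n$, it is $\delta^{-1}\log^{1-1/p}n$ up to this factor. Given one path per destination, our trees are built by simple polynomial-time algorithms.

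**Keywords and phrases** multidimensional graph problems, shortest-path trees, stretch, monotone norms, path aggregation

## 1 Introduction

We study the multidimensional version of the shortest-path tree. A graph with a source $s$ has a vector of $d$ non-negative costs on each edge, and the cost of a path is a norm of the sum of its vectors. A prefix of an optimal path need not be optimal, so the optimal paths to different destinations need not form a tree. The *stretch* of a tree rooted at $s$ is the largest factor by which one of its paths exceeds the optimum for the same destination. How small a stretch can always be achieved?

The question comes from the work of Bilò, Caragiannis, Fanelli, Flammini and Monaco [4], in which the $d$ costs express the views of $d$ citizens. They propose a Dijkstra-like algorithm for the $p$-norm and state an approximation ratio of $O(\min\{p,\log d\})$. Their algorithm keeps one path per node and looks at the destination only in its last line. The stated ratio would therefore imply that a tree of stretch $O(\min\{p,\log d\})$ always exists.

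Makarychev, Ovsiankin and Tani [13] showed that the ratio of this algorithm is in fact $\Omega(n^{1-1/p})$. Carlson, Makarychev and Mosenzon [5] proved that a good path is hard to compute. Neither result decides whether a good tree *exists*, since for one destination the optimal path is itself such a tree.

Our results hold for every monotone norm. They are expressed through the quantity

$$\Gamma(m)=\max\Big\{\sum_{i=1}^m\|x_i\| \;:\; x_1,\dots,x_m\in\mathbb R^d_+,\ \Big\|\sum_{i=1}^m x_i\Big\|=1\Big\},$$

which equals $\min\{m,d\}^{1-1/p}$ for the $p$-norm. We consider three settings.

- **Trees of small stretch.** Every directed or undirected graph has a tree of stretch $O(\Gamma(\log n))$ (Theorem 11). For every monotone norm, some directed acyclic graphs force stretch $\Omega(\Gamma(\log n)^{1/3})$. For the $p$-norm with $d\ge\log n$, they force stretch $\Omega\big((\log n/\log\log n)^{(p-1)/(2p-1)}\big)$ (Theorem 15). In particular, for no $p>1$ is the stretch bounded by a function of $p$.

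- **Budgeted trees.** Suppose that each edge also has a price, and that every destination has a path of price at most $1$ and norm at most $1$. For $0<\delta\le1$, there is a tree whose paths have price at most $1+\delta$ and norm $O(\Gamma(\log n)/\delta)$ (Theorem 12). For every monotone norm and $\delta\ge1/\log n$, this is optimal on directed acyclic graphs up to a factor $O(\log\log n)$ (Theorem 14).

- **Several paths per node.** If each node may keep $L$ paths, the stretch drops to $O\big(\Gamma(1+\log n/\log(L+1))\big)$ (Theorem 11). This is tight for the maximum norm in high enough dimension. For every $p$, it is also tight for some norm with $\Gamma(m)\le m^{1-1/p}$ (Theorem 17).

Without a budget, our bounds for the $p$-norm do not meet when $1<p<\infty$. For the Euclidean norm, the exponent of $\log n$ lies between $1/3$ and $1/2$.

The upper bounds rest on a discounted measure of paths. It exceeds the norm by a factor $O(\Gamma(m))$, and it obeys Bellman's principle of optimality up to a factor $1+O(1/m)$. Paths that are good for this measure can be cut and spliced $m$ times at a constant total loss, and $m=O(\log n)$ splices suffice to form a tree. The main lower bounds use a graph in which a tree must either keep charging one citizen or accept more and more small detours.

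**Related work.** Approximation algorithms for a single path were given by Li, Xu and Zhang [11] for $p=\infty$, in [13] for integer $p$, and in [6] for real $p$. Bamas, Li and Rohwedder [3] treat more general dynamic programs. The networking literature has long known that non-linear path lengths conflict with destination-based routing [14, 15]. It also studies the computation of multicast trees under several constraints; see, e.g., [8].

Two upper bounds for our question follow from earlier work. Running Dijkstra's algorithm on the sum of the costs gives stretch $d^{1-1/p}$. Chen, Hathcock, Hershkowitz and Ravi [7] merge any $k$ paths with a common root into a tree whose paths consist of $O(\log k)$ pieces of the given ones. If all given paths have norm at most $1$, the tree paths thus have norm $O(\log k)$. This is the closest earlier result, and our Algorithm 2 adapts their procedure to $L$ paths per node. The improvement from $\log k$ to $\Gamma(\log k)$ comes from rewriting the paths before merging them.

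Some other ingredients have precedents. The quantity $\Gamma(m)$ is a finite version of the concavity constant of a Banach lattice, and maximizing over decompositions is a standard way to renorm such a lattice [12]. Replacing a prefix once it is too long by a fixed factor recalls the trees of Khuller, Raghavachari and Young [10]. The example in Section 8 follows the binary tree example of [7] and the lower bounds for online load balancing [2], with a norm modelled on James's tree norm [9].

**Roadmap.** Section 2 collects the facts about norms that we need. Section 3 states the problem and isolates the property behind our upper bounds, and Section 4 shows how to enforce it. Sections 5 and 6 construct the trees. Sections 7 and 8 contain the lower bounds.

## 2 Mathematical Background

We write $[h]=\{1,\dots,h\}$ and use logarithms to base 2. A norm on $\mathbb R^d$ is *monotone* if $0\le x\le y$ implies $\|x\|\le\|y\|$. All norms in this paper are monotone. For real $x\ge1$ we put $\Gamma(x)=\Gamma(\lceil x\rceil)$. Exponents that involve $p=\infty$ are read as limits.

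**Property 1.** The function $\Gamma$ is non-decreasing and satisfies $1\le\Gamma(m)\le m$ and $\Gamma(mm')\le\Gamma(m)\Gamma(m')$ for positive integers $m,m'$. The maximum that defines it is attained by vectors with disjoint supports.

The product inequality follows by splitting $mm'$ vectors into $m$ groups. For the last statement, fix the sum $x$. Its decompositions form a product of simplices, and the convex function $\sum_i\|x_i\|$ is maximized at a vertex. Together with Hölder's inequality, this gives $\Gamma(m)=\min\{m,d\}^{1-1/p}$ for the $p$-norm.

**Lemma 2.** For every integer $h\ge1$, there are $y_1,\dots,y_h\in\mathbb R^d_+$, each of norm $\Gamma(h)/(2h)$, with $\|y_1+\dots+y_h\|\le1$.

**Proof.** Let $x_1,\dots,x_h$ attain $\Gamma(h)$, and put $\beta=\Gamma(h)/(2h)$. From each non-zero $x_i$, cut $\lfloor\|x_i\|/\beta\rfloor$ copies of $\beta x_i/\|x_i\|$. This produces at least $\Gamma(h)/\beta-h=h$ vectors, whose sum is at most $\sum_i x_i$. ∎

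**Lemma 3.** Let $x_1,\dots,x_r\in\mathbb R^d_+$ have sum $x$, let $0<\gamma<1$, and let $m\ge1$ be an integer. Then

$$\sum_{i=1}^r\gamma^{r-i}\|x_i\|\le\Big(1+\frac{1-\gamma^{r-1}}{(1-\gamma)m}\Big)\Gamma(m)\|x\|.$$

**Proof.** For $0\le j\le(r-1)/m$, the terms with $jm\le r-i<(j+1)m$ contribute at most $\gamma^{jm}\Gamma(m)\|x\|$. For $j\ge1$, the factor $\gamma^{jm}$ is at most the average of $\gamma^{(j-1)m},\dots,\gamma^{jm-1}$. The factors with $j\ge1$ therefore sum to at most $\frac1m\sum_{q=0}^{r-2}\gamma^q$. ∎

For an integer $L\ge1$, put $\theta_L=(1+\ln(L+1))/(L+1)$. We have $\theta_L<1$ and $\ln(1/\theta_L)=\Omega(\log(L+1))$. The next fact is the classical bound for dominating sets [1].

**Proposition 4.** Let $A$ be a finite set, and suppose that some elements $t\in A$ are given sets $N_t\subseteq A\setminus\{t\}$ of size $L$. In polynomial time one can find $A'\subseteq A$ that meets every $N_t\cup\{t\}$ and has $|A'|\le\theta_L|A|$.

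To see this, select each element with probability $\ln(L+1)/(L+1)$, and add every $t$ whose set $N_t\cup\{t\}$ was missed. The expected size is at most $\theta_L|A|$, and conditional expectations make the choice deterministic.

## 3 Problem Statement and the Approximate Bellman Property

An instance consists of:

- a directed or undirected graph on $n$ nodes, possibly with parallel edges;
- a source $s$ and a set $K$ of $k\ge1$ other nodes reachable from $s$, called *terminals*;
- a vector $c_e\in\mathbb R^d_+$ for every edge $e$, and a monotone norm.

For a walk $W$, we write $\|W\|$ for the norm of the sum of its cost vectors, counted with multiplicity. Paths are simple and are traversed away from $s$. The part of a path $Q$ from $x$ to $y$ is $Q[x,y]$, and juxtaposition denotes concatenation. We let $\mathrm{OPT}(t)$ be the least norm of an $(s,t)$-path. In running times, an arithmetic operation or an evaluation of the norm counts as one step.

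**Definition 5.** An *$L$-tree* is a set of paths starting at $s$ that is closed under taking prefixes, contains a path to every terminal, and contains at most $L$ paths to any node. It has *stretch* at most $\alpha$ if, for every terminal $t$, it contains an $(s,t)$-path of norm at most $\alpha\,\mathrm{OPT}(t)$.

A 1-tree is an ordinary tree directed away from $s$, and we simply call it a *tree*. An $L$-tree can be stored with $L$ labels per node, each pointing to a label of a predecessor.

With scalar costs, every subpath of a shortest path from $s$ has length equal to the difference of the distances of its endpoints. We relax this as follows.

**Definition 6.** Let $0<\gamma<1$. A family of $(s,t)$-paths $(Q_t)_{t\in K}$ has the *$\gamma$-Bellman property* with *potential* $D$ if $D$ is a non-negative function on their nodes, $D(s)=0$, and every non-empty subpath satisfies

$$\|Q_t[x,y]\|\le D(y)/\gamma-\gamma D(x).\tag{1}$$

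Paths with this property can be spliced cheaply.

**Lemma 7.** Let $(Q_t)_{t\in K}$ have the $\gamma$-Bellman property with potential $D$. If an $(s,v)$-path $T$ is a concatenation of at most $m$ subpaths of these paths, then $\|T\|\le\gamma^{-(2m-1)}D(v)$.

**Proof.** Let the subpaths be $R_1,\dots,R_r$, where $R_i$ goes from $v_{i-1}$ to $v_i$. Then

$$\|T\|\le\sum_{i=1}^r\gamma^{-2(i-1)}\|R_i\|\le\sum_{i=1}^r\Big(\gamma^{-(2i-1)}D(v_i)-\gamma^{-(2i-3)}D(v_{i-1})\Big)=\gamma^{-(2r-1)}D(v).$$

The first step uses the triangle inequality and $\gamma<1$, the second uses (1), and the last uses $D(s)=0$. ∎

## 4 Enforcing the Approximate Bellman Property

Fix $0<\gamma<1$. The *discounted cost* of a walk $W$ is

$$\varphi(W)=\max\sum_{i=1}^r\gamma^{r-i}\|R_i\|,$$

where the maximum ranges over all splittings $W=R_1\cdots R_r$ into non-empty consecutive pieces. The empty walk has discounted cost $0$. Cutting a walk can increase the sum of the norms, but each cut discounts everything before it. Dynamic programming over the position of the last cut computes $\varphi(W)$ in polynomial time.

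**Lemma 8.** Let $P$ and $P'$ be walks that end at the first node of a walk $R$.

(a) We have $\varphi(PR)\ge\gamma\varphi(P)+\|R\|$ and $\varphi(PR)\ge\varphi(P)$.

(b) If $\varphi(P')\le\gamma\varphi(P)$, then $\varphi(P'R)\le\varphi(PR)$.

**Proof.** Part (a) is clear if $P$ or $R$ is empty. Otherwise, take an optimal splitting of $P$. Add $R$ as a new piece for the first inequality, and append it to the last piece for the second.

Part (b) is clear if $R$ is empty. Otherwise, take an optimal splitting of $P'R$. Write the piece that contains the first edge of $R$ as $XY$, where $P'=P''X$ and $Y$ is a non-empty prefix of $R$. Suppose that $j$ pieces follow it and that they contribute $Z$ in total. Then

$$\begin{aligned}\varphi(P'R)&\le\gamma^j\big(\gamma\varphi(P'')+\|X\|+\|Y\|\big)+Z\\&\le\gamma^j\big(\varphi(P')+\|Y\|\big)+Z\\&\le\gamma^j\big(\gamma\varphi(P)+\|Y\|\big)+Z\ \le\ \varphi(PR).\end{aligned}$$

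The second inequality is part (a). For the last one, split $P$ optimally, and continue with $Y$ and the same $j$ pieces. ∎

Algorithm 1 receives an $(s,t)$-path $P_t$ for every terminal. Like Dijkstra's algorithm, it settles nodes in order of increasing potential. However, it replaces a prefix only when Lemma 8(b) guarantees that no continuation is harmed.

```
Algorithm 1 ((P_t), γ)
 1: W_t ← P_t for every t ∈ K; settle s; D(s) ← 0
 2: while some W_t contains an unsettled node do
 3:    for each such t, H_t ← the prefix of W_t that ends at its first unsettled node
 4:    H ← a walk H_t of minimum φ(H_t); v ← the last node of H
 5:    settle v; D(v) ← φ(H)
 6:    for each t such that W_t contains v do
 7:       write W_t = PR, where P ends at v
 8:       if D(v) ≤ γ·φ(P) then W_t ← HR
 9:    end for
10: end while
11: return D and the paths Q_t obtained from the walks W_t by deleting cycles
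```

**Lemma 9.** Algorithm 1 runs in polynomial time. Its output has the $\gamma$-Bellman property with potential $D$, and $D(t)\le\varphi(P_t)$ for every terminal $t$.

**Proof.** At all times, $W_t$ is a walk through settled nodes followed by a suffix of $P_t$. An unsettled node thus occurs at most once in $W_t$, so line 7 is unambiguous. There are fewer than $n$ iterations, and each increases the maximum number of edges in a walk by less than $n$. This bounds the running time.

We claim that the following invariants hold between iterations, for every $t$.

(i) A prefix $P$ of $W_t$ that ends at a settled node $y$ satisfies $D(y)\le\varphi(P)\le D(y)/\gamma$.

(ii) A prefix $P$ of $W_t$ that ends at an unsettled node satisfies $\varphi(P)\ge D(y)$ for every settled $y$.

(iii) $\varphi(W_t)\le\varphi(P_t)$.

They hold initially. Consider the iteration that settles $v$. By (ii), $D(v)$ is at least every earlier potential. Every prefix that ended at an unsettled node extends some $H_t$, so its discounted cost is at least $D(v)$ by Lemma 8(a). Hence, after line 5, only the upper bound in (i) for prefixes ending at $v$ can fail. That bound holds for every walk that fails the test in line 8.

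Suppose now that $PR$ is replaced by $HR$. The proper prefixes of $H$ already satisfied (i), and $\varphi(H)=D(v)$. Any longer prefix has the form $HR'$ and does not end at $v$. By Lemma 8,

$$D(v)=\varphi(H)\le\varphi(HR')\le\varphi(PR').$$

The first inequality gives (ii) and the lower bound in (i). The second gives the upper bound in (i). Lemma 8(b) also gives $\varphi(HR)\le\varphi(PR)$, which preserves (iii). The claim follows.

At termination, every node on the walks is settled, so $D(t)\le\varphi(W_t)\le\varphi(P_t)$. Let $R$ be a subwalk of $W_t$ from $x$ to $y$, and let $P$ be the prefix that precedes it. By Lemma 8(a) and (i),

$$\|R\|\le\varphi(PR)-\gamma\varphi(P)\le D(y)/\gamma-\gamma D(x).$$

The edges of $Q_t[x,y]$ form a subsequence of such a subwalk, so (1) follows by monotonicity. ∎

## 5 Trees of Small Stretch

It remains to merge the paths with few splices. From now on, let

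$$m=1+\Big\lfloor\frac{\ln k}{\ln(1/\theta_L)}\Big\rfloor=O\Big(1+\frac{\log k}{\log(L+1)}\Big).$$

Algorithm 2 follows the scheme of [7]. It maintains a set $A$ of active terminals. Each of them owns a set $S_t$, which consists of the last few nodes of $Q_t$ and never contains $s$. We write $b_t$ for the last node of $Q_t$ outside $S_t$, and $N(v)=\{t\in A: v\in S_t\}$. Both refer to the current state.

```
Algorithm 2 ((Q_t), L)
 1: A ← K; S_t ← ∅ for every t ∈ K; r ← 0
 2: rank(s) ← ∞; rank(v) ← 0 for every v ≠ s; π(s) ← the empty path
 3: while A ≠ ∅ do
 4:    r ← r + 1
 5:    while some t ∈ A has b_t ≠ s and |N(b_t)| < L do add b_t to S_t
 6:    for each v with N(v) ≠ ∅ do rank(v) ← r; labels(v) ← N(v)
 7:    A ← the set given by Proposition 4, with N_t = N(b_t) whenever b_t ≠ s
 8: end while
 9: for each v ≠ s of positive rank, in order of decreasing rank do
10:    for each t ∈ labels(v) do
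11:       x ← the last node before v on Q_t with rank(x) > rank(v)
12:       π(v,t) ← π(x) Q_t[x,v]
13:    end for
14:    π(v) ← any one of the paths π(v,t)
15: end for
16: return π(s) and all the paths π(v,t)
```

**Lemma 10.** Algorithm 2 returns, in polynomial time, an $L$-tree in which every path is a concatenation of at most $m$ subpaths of the paths $Q_t$.

**Proof.** Line 5 maintains $|N(v)|\le L$. When it stops, every active $t$ has either $b_t=s$, or $|N(b_t)|=L$ and $t\notin N(b_t)$. So Proposition 4 applies, and there are at most $m$ rounds. After line 5 of the first round, every terminal $t$ lies in $S_t$ or has $|N(t)|=L$. Every terminal therefore receives a positive rank and a path.

Let $v$ have rank $r$, and let $t\in\mathrm{labels}(v)$. Then $t$ left $A$ at the end of round $r$, since otherwise $v$ would have a higher rank. At that moment, either $b_t=s$, or some member of $N(b_t)$ stayed active. In both cases, the final rank of $b_t$ exceeds $r$.

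Consequently, the node $x$ of line 11 is $b_t$ or comes after it. Every node $y\ne x$ of $Q_t[x,v]$ thus lies in $S_t$, has rank exactly $r$, and has $t$ among its labels. The prefix of $\pi(v,t)$ that ends at $y$ is $\pi(y,t)$. By induction, the output is closed under prefixes.

Along $\pi(v,t)$, ranks never increase, and the nodes of each finite rank come from a single subpath in line 12. So $\pi(v,t)$ is simple and has at most $m$ pieces. Finally, every node has at most $L$ labels. ∎

Running the two algorithms in sequence gives our first upper bound.

**Theorem 11.** For every instance, every $L\ge1$, and every choice of $(s,t)$-paths $(P_t)_{t\in K}$, one can compute in polynomial time an $L$-tree that contains, for each terminal $t$, an $(s,t)$-path of norm at most $9\,\Gamma(m)\|P_t\|$. In particular, an $L$-tree of stretch at most $9\,\Gamma(m)$ exists. For the $p$-norm, there is a tree of stretch $O(\log^{1-1/p}n)$.

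**Proof.** Take $\gamma=1-1/(2m)$. Lemma 3 gives $\varphi(P_t)\le3\Gamma(m)\|P_t\|$. By Lemmas 7, 9 and 10, every output path to $t$ has norm at most $\gamma^{-(2m-1)}\varphi(P_t)$. Since $\gamma^{-(2m-1)}\le e<3$, the theorem follows. ∎

Thus any $\alpha$-approximation algorithm for a single path yields an $L$-tree of stretch $9\alpha\Gamma(m)$, with polynomial overhead.

## 6 Budgeted Trees

Suppose now that every edge $e$ also has a *price* $w_e\ge0$, and let $w(P)$ be the total price of a path $P$. Call $P$ *affordable* if $w(P)\le1$ and $\|P\|\le1$. Prices are additive, so cutting a path does not inflate them. The same algorithms therefore preserve prices almost exactly.

**Theorem 12.** Let $0<\delta\le1$ and $L\ge1$, and suppose that every terminal $t$ has an affordable $(s,t)$-path $P_t$. Then some $L$-tree contains, for each terminal, a path of price at most $1+\delta$ and norm at most $20\,\Gamma(m)/\delta$. Given the paths $P_t$ and the value $\Gamma(m)$, it can be computed in polynomial time.

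**Proof.** Put $\eta=\delta/10$ and $\gamma=1-\eta/m$. Add a new source, joined to $s$ by an edge of price $1$ and cost vector $0$. Let $P_t'$ be $P_t$ preceded by this edge. Treat the price as an additional coordinate, and run both algorithms with the monotone norm

$$\|(x,w)\|'=\eta\|x\|/\Gamma(m)+|w|.$$

Consider a splitting of $P'_t$ into $r$ pieces. The new edge lies in the first piece, so prices contribute at most $\gamma^{r-1}+1$ to the discounted sum. Since $(1-\gamma)m=\eta$, Lemma 3 shows that the cost vectors contribute at most $\eta+1-\gamma^{r-1}$. Hence $\varphi(P'_t)\le2+\eta$.

Let $T$ be an output path to $t$, with the new edge removed. Lemmas 7, 9 and 10 and Bernoulli's inequality give

$$1+w(T)+\frac{\eta\|T\|}{\Gamma(m)}\le\gamma^{-2m}(2+\eta)\le\frac{2+\eta}{1-2\eta}\le2+\delta.$$

Therefore $w(T)\le1+\delta$ and $\|T\|\le(1+\delta)\Gamma(m)/\eta\le20\,\Gamma(m)/\delta$. ∎

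## 7 Lower Bounds for Every Norm

In this section, graphs are directed, $L=1$, and every node other than $s$ is a terminal. Both lower bounds come from one edge-coloured graph.

The graph has a lane for each positive colour and a spine of colour $0$. At every step, each lane can be entered from the spine. A tree that never uses these entrances has a long path of a single positive colour. If the tree does use one, the graph offers a new spine that starts at this very node. The tree reaches the new spine through the old one, whereas a path through the lane saves an edge of colour $0$.

**Lemma 13.** Let $B,M\ge1$ be integers, and put $h=\min\{B,M\}$. There is a directed acyclic graph with at most $(2B)^{2M+2}$ nodes, whose edges are uncoloured or have a colour in $\{0,1,\dots,h\}$, with the following properties.

(a) Every node is reached from $s$ by a path with at most one edge of each positive colour and at most $B$ edges of colour $0$.

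(b) Every tree contains a path with at least $B$ edges of one positive colour, or a path with at least $B+M$ edges of colour $0$.

**Proof.** We build the graph by recursively expanding *states*. A state consists of counters $a$ and $r$, a set $A\subseteq[h]$, a set $J\subseteq A$ with $|J|\le1$, a lane node $u_i$ for each $i\in A$, and a spine node $z$.

The initial state has $a=r=0$, $A=[h]$ and $J=\emptyset$. Its nodes are new, and they are entered by edges $(s,u_i)$ of colour $i$ and an edge $(s,z)$ of colour $0$.

A state is *final* if $a=B-1$ or $r=M$. To the spine node of a final state we attach a new path of $B-1-a$ edges of colour $0$, called its *tail*.

For a state that is not final, and for each $i\in A$, we create a node $v_i$ with two uncoloured incoming edges, $(u_i,v_i)$ and $(z,v_i)$. We then create the following $|A|+1$ successor states. In each of them, whatever is not mentioned stays unchanged.

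- *Detour at $i$, for each $i\in A$.* Increase $r$ by one and set $J=\{i\}$. The spine node becomes a new node $z'$, entered by an edge $(v_i,z')$ of colour $0$.
- *Advance.* Increase $a$ by one, replace $A$ by $A\setminus J$, and set $J=\emptyset$. For each remaining $i$, the lane node becomes a new node $u_i'$, entered by an edge $(v_i,u'_i)$ of colour $i$. The spine node becomes a new node $z'$, entered by an edge $(z,z')$ of colour $0$.

Every edge enters a node newer than its tail, so the graph is acyclic. Each removal of a colour from $A$ uses its own advance and its own preceding detour. A state is reached by at most $B-1$ advances, and at most $M-1$ detours precede the last of them. Thus at most $h-1$ colours are removed, and $A$ is never empty.

A state is determined by its counter $a$ and the list of its detours, each recorded by its colour and the value of $a$ at that time. There are thus at most $B(Bh+1)^M$ states. Each accounts for at most $2B+1$ nodes. Including $s$, the total is at most $4B^2(B^2+1)^M\le(2B)^{2M+2}$.

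For (a), write $\bar A=[h]\setminus A$, and call a path *rainbow* if it repeats no positive colour. We claim that in every state:

- each $u_i$ is reached by a rainbow path with positive colours in $\bar A\cup\{i\}$ and at most $a$ edges of colour $0$;
- $z$ is reached by a rainbow path with positive colours in $\bar A\cup J$ and at most $a+1$ edges of colour $0$.

This holds initially. For a detour at $i$, extend the path to $u_i$ through $v_i$ to $z'$. For an advance, extend the path to $z$ directly to $z'$, and through $v_i$ to $u'_i$. The latter path is rainbow because $i\notin\bar A\cup J$. This proves the claim. The nodes $v_i$ are reached through $u_i$, and the tails through $z$. Since $a\le B-1$, part (a) follows.

For (b), fix a tree and move from the initial state to a final one as follows. If some $v_i$ has parent $z$ in the tree, take the detour at $i$. Otherwise every $v_i$ has parent $u_i$, and we advance.

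Each node $u'_i$ or $z'$ has a single incoming edge. By induction, in every state visited, the tree path to each $u_i$ has at least $a+1$ edges of colour $i$. Likewise, the tree path to $z$ has at least $a+r+1$ edges of colour $0$. If we stop with $a=B-1$, the path to any lane node proves (b). If we stop with $r=M$, the path to the end of the tail has at least $B+M$ edges of colour $0$. ∎

Reading colour $0$ as a price shows that Theorem 12 is nearly optimal, in both $n$ and $\delta$.

**Theorem 14.** Fix a monotone norm, an integer $h\ge2$ and $0<\delta\le1$. There is a directed acyclic instance with at most $(2h/\delta)^{2h+2}$ nodes in which every node has an affordable path, but every tree contains a path of price more than $1+\delta$ or a path of norm at least $\Gamma(h)/(4\delta)$.

For large $n$ and $\delta\ge1/\log n$, instances with at most $n$ nodes thus force every tree of price at most $1+\delta$ to contain a path of norm

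$$\Omega\Big(\frac{\Gamma(\log n/\log\log n)}{\delta}\Big)=\Omega\Big(\frac{\Gamma(\log n)}{\delta\log\log n}\Big).$$

**Proof.** Apply Lemma 13 with $M=h$ and $B=\lceil h/\delta\rceil-1$, so that $h/(2\delta)\le B<h/\delta$. There are at most $h$ positive colours. Give the edges of colour $i\ge1$ the vector $y_i$ of Lemma 2, and give the edges of colour $0$ the price $1/B$. All other costs and prices are zero.

The paths in Lemma 13(a) are affordable. A path in Lemma 13(b) has norm at least $B\,\Gamma(h)/(2h)\ge\Gamma(h)/(4\delta)$, or price at least $1+h/B>1+\delta$. For the last statement, take $h=\Theta(\log n/\log\log n)$ and use Property 1. ∎

When there are no prices, colour $0$ must be paid for in the norm, and more detours are needed.

**Theorem 15.** For every monotone norm and every integer $h\ge2$, there is a directed acyclic instance with at most $(2h)^{2\lceil h\Gamma(h)\rceil+2}$ nodes in which every tree has stretch at least $\Gamma(h)/4$.

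For large $n$, instances with at most $n$ nodes thus force stretch at least $\Gamma(\log n)^{1/3}/4$. For the $p$-norm with $d\ge\log n$, they force stretch

$$\Omega\Big((\log n/\log\log n)^{\frac{p-1}{2p-1}}\Big).$$

**Proof.** Apply Lemma 13 with $B=h$ and $M=\lceil h\Gamma(h)\rceil$. Give colour $i\ge1$ the vector $y_i$ of Lemma 2, and give colour $0$ any non-negative vector of norm $1/h$. Uncoloured edges cost nothing.

By Lemma 13(a), $\mathrm{OPT}(t)\le2$ for every terminal $t$. A path in Lemma 13(b) has norm at least $\min\{\Gamma(h)/2,\ (B+M)/h\}=\Gamma(h)/2$. This proves the first statement.

Since $\Gamma(h)\le h$, we can always take $h=\Theta(\sqrt{\log n/\log\log n})$. Then $h^3\ge\log n$ for large $n$, and $\Gamma(h)^3\ge\Gamma(\log n)$ by Property 1. For the $p$-norm, $h\Gamma(h)=h^{2-1/p}$ whenever $h\le d$, so we can take $h=\Theta\big((\log n/\log\log n)^{p/(2p-1)}\big)$. ∎

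For the $p$-norm, taking $h=d$ shows that the stretch $d^{1-1/p}$ obtained by summing the costs is optimal up to a factor $4$. This happens already on graphs with $2^{O(d^2\log d)}$ nodes.

The construction also shows that the algorithm of [4] cannot be repaired by a different rule for comparing paths. Call a deterministic algorithm for acyclic graphs *backward-looking* if it gives every node $v\ne s$ a parent that depends only on the subinstance induced by the nodes that can reach $v$. The algorithm returns the resulting path to the destination. The algorithm of [4], with ties broken by node names, is of this kind.

**Corollary 16.** For the $p$-norm, with $d$ part of the input, every backward-looking algorithm has approximation ratio $\Omega(n^{(1-1/p)/2})$ for a single destination, whatever its running time.

**Proof.** Run the algorithm on the instance of Theorem 15 with $d=h$. Let $t$ be the node found for the resulting tree in the proof of Lemma 13(b). Deleting the nodes that cannot reach $t$ changes neither $\mathrm{OPT}(t)$ nor the path returned for $t$.

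Each detour on the way to the final state contributes at most two of the remaining nodes. The initial state, each advance and the tail contribute $O(h)$ nodes each. Hence $O(M+h^2)=O(h^2)$ nodes remain, and the ratio is at least $h^{1-1/p}/4$. ∎

## 8 A Tightness Result

Finally, we show that Theorem 11 cannot be improved for norms about which only $\Gamma(q)\le q^{1-1/p}$ is known. This holds for every $L$, even in undirected graphs.

**Theorem 17.** Let $1\le p\le\infty$, and let $L,h\ge1$ be integers. There is an instance with at most $2(L+1)^h$ nodes, whose norm satisfies $\Gamma(q)\le q^{1-1/p}$ for all integers $q\ge1$, in which every $L$-tree has stretch at least $h^{1-1/p}$. The graph can be taken undirected or directed acyclic. For $p=\infty$, the norm can be taken to be the maximum norm.

**Proof.** For every string $\sigma$ over $[L+1]$ of length less than $h$, create nodes $u_\sigma$ and $v_\sigma$. Join them by parallel edges $e(\sigma,j)$ for $j\in[L+1]$. Each of these edges has its own coordinate and costs the corresponding unit vector. Join $v_\sigma$ to each existing node $u_{\sigma j}$ by an edge of cost zero. The source is $u_\sigma$ for the empty string $\sigma$, and all other nodes are terminals. In the directed version, edges point away from the source.

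Say that $e(\sigma,j)$ and $e(\sigma',j')$ *conflict* if $\sigma'$ begins with $\sigma i$ for some $i\ne j$, or vice versa. A *clique* is a set of pairwise conflicting edges. Define $\|x\|$ as the maximum, over all families of disjoint cliques $C$, of the $p$-norm of the numbers $\sum_{e\in C}|x_e|$. This is a monotone norm.

Subsets of cliques are cliques. So, for vectors $x_1,\dots,x_q$ with disjoint supports, we can restrict their optimal families to their supports and take the union. It follows that $\|\sum_i x_i\|$ is at least the $p$-norm of $(\|x_i\|)_{i\in[q]}$. Property 1 and Hölder's inequality now give $\Gamma(q)\le q^{1-1/p}$. For $p=\infty$, using one coordinate per clique gives the same path costs under the maximum norm.

Fix an $L$-tree, and define $\tau_1,\dots,\tau_h$ in turn. Given $\sigma=\tau_1\cdots\tau_{i-1}$, at most $L$ paths of the $L$-tree end at $v_\sigma$. Choose $\tau_i$ so that none of them uses $e(\sigma,\tau_i)$.

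Let $t=v_{\tau_1\cdots\tau_{h-1}}$. An $(s,t)$-path uses exactly one edge $e(\tau_1\cdots\tau_{i-1},j_i)$ for each $i\in[h]$. If the path belongs to the $L$-tree, so do its prefixes, and hence $j_i\ne\tau_i$ for all $i$. These $h$ edges then form a clique, and the path has norm $h$. On the path with $j_i=\tau_i$ for all $i$, no two edges conflict, and its norm is $h^{1/p}$. ∎

For the maximum norm in unrestricted dimension and $L+1\le n/2$, the worst-case stretch of the best $L$-tree is therefore $\Theta(\log n/\log(L+1))$. For the $p$-norm with $1<p<\infty$ and no budget, the exact exponent remains open. By Theorems 14 and 17, a proof of any exponent below $1-1/p$ must use more about the $p$-norm than the function $\Gamma$, and it cannot also preserve a budget within a factor $2$.
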